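# Compressibility Analysis of Asymptotically Mean Stationary Processes in Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva proved that the relative best $k$-term $\ell_p$-approximation error of an asymptotically mean stationary (AMS) process converges almost surely at every fixed rate. That theorem concerns the canonical basis. We extend it to arbitrary sequences of bases, uniformly in $k$ and over any library of $e^{o(n)}$ bases in dimension $n$. For $p\le2$, a finite second moment is the only additional assumption. The error is governed by the mean distribution of the coefficients given the Pinsker $\sigma$-field, and the canonical basis returns the earlier theorem. We derive closed forms for incoherent bases and for the Fourier basis. For ergodic processes we determine the smallest $\ell_2$-error that a library can achieve. Finally, a nontrivial ergodic AMS process is shown to be $\ell_p$-compressible in some library if, and only if, $p>2$, its second moment is infinite, or its entropy is zero.

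## 1. Introduction

A random sequence is compressible when a small fraction of its coefficients carries most of its $\ell_p$-norm. Amini et al. [1] and Gribonval et al. [2] quantified this for i.i.d. sequences, and Silva and Derpich [3] treated stationary ergodic ones. Silva [4, Theorems 1 and 3] then showed that every AMS process has a *strong $\ell_p$-characterization*: the relative error left by the $k_n$ largest of $n$ samples converges almost surely when $k_n/n\to r>0$. In the ergodic case the limit is an explicit function of the marginal of the stationary mean. These statements are close to the strong laws for empirical Lorenz curves [5, 6].

In all of these results the coefficients are the samples themselves, so the error reduces to time averages. In applications a signal is usually transformed first, often in a basis selected from a library after the signal is seen [7]. Each coefficient may then depend on all the samples, and the ergodic theorem no longer applies directly.

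Transform coefficients have been studied under stronger assumptions. The empirical distribution of Fourier coefficients is known for i.i.d. and linear processes [8, 9]. The closest work is that of Bercu and Bryc [10]. They obtain an almost sure Gaussian limit for independent variables with bounded third moments, under one sequence of nearly orthogonal matrices with small entries; see also [11]. For general dependence, Peligrad and Wu [12] prove a central limit theorem at almost every frequency for regular stationary sequences. Björklund [13] derives Fourier central limit theorems for random measures from completely positive entropy. We know of no earlier sample-wise result that allows both arbitrary bases and arbitrary stationary dependence.

### 1.1 Contributions of this Work

Theorem 1 gives such a result for AMS processes, ergodic or not. It contains [4, Theorems 1 and 3 i)] as the case of the identity matrix. Theorem 2 evaluates it for incoherent bases and for the Fourier basis. Theorem 3 identifies the best error attainable by any library, and Theorem 4 is a basis-free counterpart of the dichotomy in [4, Theorem 2].

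Concentration for all Lipschitz functions is not available in this generality. For finite alphabets it characterizes the Bernoulli processes [14], and completely positive entropy is a strictly weaker property [15]. The new ingredient is an exponential estimate for averages over the rows of a matrix (Lemma 5).

The proof borrows three ideas: martingale approximation from Gordin [16], its use for almost sure statements relative to the Pinsker $\sigma$-field from Derrien and Lesigne [17], and conditioning on a deviation event followed by Pinsker's inequality from Marton [18].

### 1.2 Organization of the Paper

Section 2 fixes notation. Sections 3 and 4 state the results, Section 5 discusses them, and Section 6 examines the assumptions. Sections 7–10 contain the proofs. Three supporting lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 The $\ell_p$-Approximation Error

For $z\in\mathbb C^n$, $p>0$ and $0\le k\le n$, let $\sigma_p(k,z)$ be the $\ell_p$-norm of $z$ after its $k$ largest entries in modulus are deleted. Put $\tilde\sigma_p(k,z)=\sigma_p(k,z)/\|z\|_p$, with $0/0=0$.

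Write $\varphi_\theta(z)=\min(|z|^p,\theta)$ and $\nu(\varphi)=\int\varphi\,d\nu$. For a probability $\nu$ on $\mathbb C$ with finite $p$-th moment and $r\in[0,1]$, define
$$\Lambda_p(\nu,r)=\sup_{\theta\ge0}\{\nu(\varphi_\theta)-\theta r\},\qquad f_p(\nu,r)=\left(\frac{\Lambda_p(\nu,r)}{\Lambda_p(\nu,0)}\right)^{1/p}.\tag{1}$$
If $Q$ is the quantile function of $|z|^p$, then $\nu(\varphi_\theta)=\int_0^1\min(Q,\theta)$, and so $\Lambda_p(\nu,r)=\int_0^{1-r}Q$. Thus $f_p$ is the function of [4, Theorem 1], atoms included. For the empirical distribution $\hat\nu_z=\frac1n\sum_j\delta_{z_j}$ we get
$$\tfrac1n\,\sigma_p(k,z)^p=\Lambda_p(\hat\nu_z,k/n).\tag{2}$$

### 2.2 AMS Processes and the Pinsker $\sigma$-Field

Let $\mathbf X=(X_t)_{t\ge1}$ be the coordinate process on $\mathbb R^{\mathbb N}$, with distribution $\mu$ and shift $T$, and let $X^n=(X_1,\dots,X_n)$. The process is *AMS* if $\frac1n\sum_{t<n}\mu(T^{-t}F)$ converges for every event $F$. The limit $\bar\mu$ is its *stationary mean*. It agrees with $\mu$ on the invariant $\sigma$-field $\mathcal I$, and the process is *ergodic* if $\mathcal I$ is trivial. The symbol $\mathbb E$ refers to $\bar\mu$. For $q\ge0$, with $0^0=0$, the ergodic theorem gives, almost surely under both measures,
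$$m_q\equiv\lim_n\tfrac1n\textstyle\sum_{t\le n}|X_t|^q=\mathbb E[|X_1|^q\mid\mathcal I]\in[0,\infty].$$

**Lemma 1** (Gray and Kieffer [19]). *A $\bar\mu$-null tail event is $\mu$-null.*

**Definition 1.** The *Pinsker $\sigma$-field* $\Pi$ consists of the tail events $F$ for which $(\mathbf 1_F\circ T^t)_t$ has zero entropy rate under $\bar\mu$. The process has *completely positive entropy* (CPE) if $\Pi$ is $\bar\mu$-trivial. It has *zero entropy* if $\Pi$ contains every event up to $\bar\mu$-null sets.

Note that $\mathcal I\subset\Pi$. Stationary codings of i.i.d. sequences and stationary $\alpha$-mixing sequences have CPE.

Let $P$ be the stationary extension of $\bar\mu$ to $\mathbb R^{\mathbb Z}$. We use the following classical theorem, which requires neither ergodicity nor finite entropy.

**Lemma 2** (Rokhlin and Sinai [20]). *Up to null sets, $\Pi$ is the Pinsker $\sigma$-field of the two-sided system. Moreover, there is an increasing filtration $\mathcal F_t=T^{-t}\mathcal F_0$, $t\in\mathbb Z$, that generates all events and satisfies $\bigcap_t\mathcal F_t=\Pi$.*

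### 2.3 Libraries

**Definition 2.** A *library* is a deterministic sequence of finite nonempty sets $\mathcal W_n\subset\mathbb C^{n\times n}$ with uniformly bounded spectral norms and $\log|\mathcal W_n|=o(n)$. It is *unitary*, or *orthogonal*, if its matrices are unitary, or real orthogonal. For $q\ge0$, it is *$q$-stable* if there is $K$ such that
$$\textstyle\sum_j|(Wx)_j|^q\le K\sum_t|x_t|^q\qquad\text{for all }n,\ W\in\mathcal W_n,\ x\in\mathbb R^n.$$

Every library is $2$-stable, and $\mathcal W_n=\{I_n\}$ is $q$-stable for all $q$. No relation between different dimensions is required.

**Lemma 3.** *i) Given countably many orthogonal libraries, there is one orthogonal library that contains each of them for all large $n$.*

*ii) If $P$ is ergodic and $U$ is finite-valued and $\Pi$-measurable, there are sets $\mathcal Y_n$ of cardinality $e^{o(n)}$ such that $(U\circ T^t)_{0\le t<n}\in\mathcal Y_n$ for all large $n$, $P$-almost surely.*

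## 3. Strong $\ell_p$-Characterization in Arbitrary Bases

Fix a regular conditional distribution of $\bar\mu$ given $\Pi$. For $W\in\mathbb C^{n\times n}$, define the *mean coefficient distribution*
$$\nu_W=\frac1n\sum_{j=1}^n\bar\mu\big((WX^n)_j\in\cdot\mid\Pi\big).$$
By Lemma 1 it is well defined $\mu$-almost surely. Under CPE it is not random.

### 3.1 Main Result

**Theorem 1.** *Let $\mathbf X$ be AMS, let $p>0$ and $q\ge0$, and let $(\mathcal W_n)$ be a $q$-stable library. The following hold $\mu$-almost surely on $\{m_q<\infty\}$.*

*i) If $p\le q$, then*
$$\max_{W\in\mathcal W_n}\ \max_{0\le k\le n}\left|\tfrac1n\,\sigma_p(k,WX^n)^p-\Lambda_p(\nu_W,k/n)\right|\longrightarrow0.\tag{3}$$
*Consequently, whenever $\liminf_n\min_W\frac1n\|WX^n\|_p^p>0$,*
$$\max_{W\in\mathcal W_n}\ \max_{0\le k\le n}\left|\tilde\sigma_p(k,WX^n)-f_p(\nu_W,k/n)\right|\longrightarrow0.\tag{4}$$

*ii) If $m_p=\infty$ and $\|Wx\|_p\ge c\|x\|_p$ throughout the library for some $c>0$, then $\max_W\tilde\sigma_p(\lceil rn\rceil,WX^n)\to0$ for every $r\in(0,1]$.*

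The proof is given in Section 7.

### 3.2 Analysis and Interpretations of Theorem 1

1. With $q=2$, (3) holds for every library and every $p\le2$ as soon as $m_2<\infty$. The lower bound needed for (4) is automatic for unitary libraries when $p=2$ and $m_2>0$. For $p<2$, see Section 4.2.

2. The theorem of [4] is the case $\mathcal W_n=\{I_n\}$. On $\{m_p=\infty\}$, use ii) with $q=0$. On $\{0<m_p<\infty\}$, use i) with $q=p$. Here $\nu_{I_n}(\varphi_\theta)$ is an ergodic average of $\mathbb E[\varphi_\theta(X_1)\mid\Pi]$. It converges to $\mathbb E[\varphi_\theta(X_1)\mid\mathcal I]$ for rational $\theta$ and for $\theta=\infty$, hence uniformly in $\theta$ by monotonicity. So the error converges to $f_p$ of the marginal of the ergodic component.

3. For a general library the error need not have a limit, since the bases may alternate with $n$. Statement (4) shows that it has one exactly when $f_p(\nu_W,k/n)$ does.

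4. The convergence is uniform in $W$, so the basis may be chosen after $X^n$ is observed. It is uniform in $k$, so it also covers $k=o(n)$.

### 3.3 Incoherent Bases and the Fourier Basis

Let $F_n=(n^{-1/2}e^{-2\pi\mathrm ijt/n})_{j,t\le n}$. Spectral measures are taken on $\mathbb R/\mathbb Z$, for uncentered correlations under $\bar\mu$.

**Theorem 2.** *Let $\mathbf X$ be AMS and ergodic with $0<m_2<\infty$. Let $0<p\le2$ and $k_n/n\to r\in(0,1]$.*

*i) Suppose that $\mathbf X$ has CPE, and let $(\mathcal W_n)$ be a unitary library whose largest entry tends to $0$. Let $\nu^G_W$ be the average of the laws of the entries of $WZ^n$, where $\mathbf Z$ is Gaussian with the mean and covariance of $\bar\mu$. Then, $\mu$-almost surely and uniformly in $W\in\mathcal W_n$,*
$$\tfrac1n\sigma_p(k_n,WX^n)^p-\Lambda_p(\nu_W^G,r)\to0,\qquad\tfrac1n\|WX^n\|_p^p-\Lambda_p(\nu^G_W,0)\to0.$$

*ii) Suppose that $(\mathbb E[X_t\mid\Pi])_t$ has a singular (possibly zero) spectral measure. Let $S$ be the density of the absolutely continuous part of the spectral measure of $\mathbf X$. Let $\nu_S$ be the law of $\sqrt{S(U)}\,Z$, where $U$ is uniform and $Z$ is an independent standard complex Gaussian. Then, $\mu$-almost surely, $\hat\nu_{F_nX^n}\to\nu_S$ weakly and*
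$$\tilde\sigma_2(k_n,F_nX^n)^2\longrightarrow\frac1{m_2}\sup_{\theta\ge0}\left\{\int_{S>0}S(\omega)\big(1-e^{-\theta/S(\omega)}\big)\,d\omega-\theta r\right\}.\tag{5}$$
*If $p<2$ and $\int S>0$, then $\tilde\sigma_p(k_n,F_nX^n)\to f_p(\nu_S,r)$.*

The hypothesis of ii) holds under CPE. It also holds under the regularity condition of [12], because $\Pi$ is contained in the remote past of the process [20]. For stationary ergodic martingale differences with finite variance, the limit in (5) is $1-r+r\log r$.

## 4. Strong Characterization in the Best Basis

### 4.1 Main Results

Define
$$\Gamma_n(\theta)=\min_{W\in O(n)}\mathbb E\Big[\sum_j\min\big((WX^n)_j^2,\theta\big)\,\Big|\,\Pi\Big],\qquad\Gamma(\theta)=\inf_n\frac{\mathbb E\,\Gamma_n(\theta)}n,$$
and $f^*(r)^2=m_2^{-1}\sup_{\theta\ge0}\{\Gamma(\theta)-\theta r\}$.

**Theorem 3.** *Let $\mathbf X$ be AMS and ergodic with $0<m_2<\infty$. For every orthogonal library and every sequence $k_n/n\to r\in(0,1]$,*
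$$\liminf_n\min_{W\in\mathcal W_n}\tilde\sigma_2(k_n,WX^n)\ge f^*(r)\qquad\mu\text{-almost surely}.$$
*There is an orthogonal library, independent of $r$, for which this minimum converges to $f^*(r)$, $\mu$-almost surely.*

Say that $\mathbf X$ is *$\ell_p$-compressible in* $(\mathcal W_n)$ if $\min_W\tilde\sigma_p(\lceil rn\rceil,WX^n)\to0$ $\mu$-almost surely for every $r\in(0,1]$.

**Theorem 4.** *Let $\mathbf X$ be AMS and ergodic with $m_2>0$, and let $p>0$. Then $\mathbf X$ is $\ell_p$-compressible in some orthogonal library if, and only if, $p>2$, or $m_2=\infty$, or $\mathbf X$ has zero entropy.*

### 4.2 Analysis and Interpretations of Theorems 3 and 4

1. The function $f^*$ is deterministic for every ergodic process, whatever $\Pi$ is. Block transforms attain it.

2. In the canonical basis, compressibility is decided by the $p$-th moment [4, Theorem 2]. Once the basis is free, the criterion is the same for all $p\le2$.

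3. For $p\le2$ and $k\ge1$, the entries that remain after deleting the $k$ largest are at most $\|z\|_2/\sqrt k$. Hence
$$\sigma_2(k,z)^2\le\big(\|z\|_2/\sqrt k\big)^{2-p}\sigma_p(k,z)^p.\tag{6}$$
Section 10 shows that positive entropy implies $f^*\not\equiv0$. By (6), the lower bound needed for (4) therefore holds for all orthogonal libraries and all $p\le2$, for every ergodic process with $m_2<\infty$ and positive entropy.

## 5. Summary and Discussion of the Results

In the canonical basis, the approximation error of an AMS process depends on the realization only through its ergodic component. In arbitrary bases, the same holds with $\Pi$ in place of $\mathcal I$. Under CPE, the error is asymptotically deterministic in all the bases of a library at once.

We obtain no rates of convergence. The formula for $f^*$ involves an infimum over block lengths, which we do not evaluate in general.

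## 6. On the Necessity of the Assumptions

The conditioning on $\Pi$ cannot be removed.

**Proposition 1.** *A stationary ergodic process has CPE if, and only if, the following holds. For every nonzero bounded stationary coding $\mathbf Y$ and every orthogonal library, there are constants $c_n(W,k)$ such that $\max_{W,k}|\tilde\sigma_2(k,WY^n)-c_n(W,k)|\to0$ in probability.*

*Proof.* Codings inherit CPE, so one direction follows from (4).

For the other, take $F\in\Pi$ with $\alpha=\mu(F)\in(0,1)$. Put $Y_t=\mathbf 1_F\circ T^{t-1}$ and take $\mathcal Y_n$ from Lemma 3. For $y\in\mathcal Y_n$, let $W_y$ be orthogonal, fix the coordinates where $y$ vanishes, and map $y$ to a $1$-sparse vector. These matrices form a library.

Let $\mathbf Y'$ be an independent copy of $\mathbf Y$, and let $c=\alpha(1-\alpha)/2$. The number of $t\le n$ with $(Y_t,Y'_t)=(0,1)$ has mean $2cn$, so it is at least $cn$ with probability at least $c$. On that event, with $W=W_{Y^n}$ and $k=\lfloor cn/2\rfloor$, the error is $0$ for $\mathbf Y$ and at least $\sqrt{c/2}$ for $\mathbf Y'$. No constant approximates both. ∎

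**Example 1** (the size $e^{o(n)}$ is optimal). Let $\mathbf X$ consist of i.i.d. fair signs, and let $N=\lceil\epsilon n\rceil$ with $0<\epsilon<1$. For $y\in\{\pm1\}^N$, let $W_y$ be the reflection that exchanges $(y,0)/\sqrt N$ with the first coordinate vector. Since $\mathbb E\|W_yX^n-X^n\|_2^2=4$, we have $\Lambda_2(\nu_{W_y},r)\to1-r$ uniformly in $y$. For $y=X^N$, however, $\frac1n\sigma_2(\lceil rn\rceil,W_yX^n)^2\to(1-\epsilon-r)_+$. So (3) fails with $2^{\lceil\epsilon n\rceil}$ bases.

**Example 2** (stability is needed for $p>2$). For Gaussian white noise, $\nu_W$ is the same Gaussian law for all orthogonal $W$. By Theorem 4, (3) fails for some orthogonal library whenever $p>2$.

**Example 3** (the Fourier error need not converge). Write $e(x)=e^{2\pi\mathrm ix}$. By Baire's theorem there is an irrational $\alpha$ with $|\alpha-a/\ell|<\ell^{-5}$ for infinitely many odd primes $\ell$ and suitable $0<a<\ell$. Let $X_t=\cos2\pi(\alpha t^2+\beta t+\gamma)$, with $\beta,\gamma$ independent and uniform. This is a coding of an irrational skew shift, so it is stationary and ergodic, with $m_2=1/2$.

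By the decay of the Dirichlet kernel, $(e(\beta t))_{t\le n}$ lies within $\epsilon\sqrt n$ of a combination of $C_\epsilon$ characters of $\mathbb Z_n$ with coefficients bounded by $1$. Also, $e(\alpha t^2)=e(at^2/\ell)+O(1/\ell)$ for $t\le\ell^2$.

For $n=\ell^2$, periodicity shows that $X^n$ is within $2\epsilon\sqrt n$ of a vector with at most $2C_\epsilon\ell=o(n)$ nonzero Fourier coefficients. The $\ell_2$-error thus tends to $0$ at every rate. For $n=\ell$, Gauss sums show that $X^n$ is within $2\epsilon\sqrt n$ of a vector whose Fourier coefficients are bounded by $C_\epsilon$. The error thus exceeds $1/2$ at small fixed rates. Hence the spectral hypothesis of Theorem 2 ii) cannot be dropped.

## 7. Proof of Theorem 1

### 7.1 Preliminaries

We work under $P$ with the filtration of Lemma 2. For a function $g$, write $g^n=(g\circ T^t)_{t=1}^n$. Call an array $(\xi_{n,\alpha})$, with $\alpha$ in a countable set, *self-averaging* if $\sup_\alpha|\xi_{n,\alpha}-\mathbb E[\xi_{n,\alpha}\mid\Pi]|\to0$ almost surely.

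**Lemma 4.** *A uniformly bounded array $\xi$ is self-averaging if, for every $\epsilon>0$, some uniformly bounded $\Pi$-measurable array $\xi'$ satisfies $\mathbb E\limsup_n\sup_\alpha|\xi_{n,\alpha}-\xi'_{n,\alpha}|\le\epsilon$.*

*Proof.* Write $\xi-\mathbb E[\xi\mid\Pi]=(\xi-\xi')-\mathbb E[\xi-\xi'\mid\Pi]$ and apply the conditional reverse Fatou lemma. ∎

**Lemma 5.** *Let $D_t=D_0\circ T^t$ take values in the unit ball of $\mathbb R^b$, where $D_0$ is $\mathcal F_0$-measurable and $\mathbb E[D_0\mid\mathcal F_{-1}]=0$. For $K\ge1$ and $\epsilon\in(0,1)$, there are an event $G$ with $P(G)\ge1-\epsilon$ and constants $\kappa,\eta>0$ with the following property.*

*Let $A=(a_{jt})_{j,t\le n}$, with $a_{jt}\in\mathbb R^b$, have norm at most $K$ as a map $\mathbb R^{bn}\to\mathbb R^n$. Let $c_j$ be $\Pi$-measurable with $|c_j|\le1$. Then there are $\Pi$-measurable $\Phi_j$ with $|\Phi_j|\le1$ such that*
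$$\Delta=\frac1n\sum_jc_j\Big(e^{\mathrm i\sum_t\langle a_{jt},D_t\rangle}-\Phi_j\Big)$$
*satisfies $P(G\cap\{|\Delta|>10bK^2\epsilon\})\le4e^{-\kappa n}$. If all $|a_{jt}|\le\eta$, then $\Phi_j=\prod_t\mathbb E[e^{\mathrm i\langle a_{jt},D_t\rangle}\mid\Pi]$.*

*Proof.* For an integer interval $B$, write $D_B=(D_t)_{t\in B}$.

**Step 1: scales.** For $a\in\mathbb R^{bL}\setminus\{0\}$, put
$$h_a(x)=|a|^{-2}\big(e^{\mathrm i\langle a,x\rangle}-1-\mathrm i\langle a,x\rangle\big).$$
Then $|h_a(x)|\le|x|^2/2$ and $|\nabla h_a(x)|\le|x|$. On the ball $|x|\le\sqrt L$ this family is therefore totally bounded in the uniform norm. Define
$$\rho_{L,M}=\sup_a\big|\mathbb E[h_a(D_{(-L,0]})\mid\mathcal F_{-M}]-\mathbb E[h_a(D_{(-L,0]})\mid\Pi]\big|,$$
where rational $a$ suffice by continuity. Reverse martingale convergence on a finite net gives $\mathbb E\rho_{L,M}\to0$ as $M\to\infty$.

Choose $1=\ell_0<\ell_1<\cdots$ so that $\rho=\sum_s\ell_s\rho_{\ell_s,\ell_{s+1}}$ has $\mathbb E\rho\le\epsilon^2$. Let
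$$G=\Big\{\sup_n\tfrac1n\textstyle\sum_{t=1}^n\rho\circ T^t\le\epsilon\Big\}.$$
The maximal ergodic inequality gives $P(G)\ge1-\epsilon$.

**Step 2: cutting a row.** Fix a row $(a_t)$, extended by zeros, and put $w(B)=\sum_{t\in B}|a_t|^2\le K^2$. Start at $t=n$ and repeat the following while $t\ge1$.

- If $w((t-\ell_1,t])\le\epsilon^2/\ell_1$, declare $\{t\}$ a *block of level* $0$ and move to $t-1$.
- Otherwise, take the least $s\ge1$ with $w((t-\ell_{s+1},t-\ell_s])\le\epsilon^2w((t-\ell_s,t])$. Declare $(t-\ell_s,t]$ a *block of level* $s$ and $(t-\ell_{s+1},t-\ell_s]$ a *gap*. Move to $t-\ell_{s+1}$.

In the second case, each failed value of $s$ multiplies the mass by at least $1+\epsilon^2$. Thus $(1+\epsilon^2)^{s-1}\epsilon^2/\ell_1\le K^2$, and all levels are bounded by some $s^*$ independent of $n$ and $A$. The gaps have total mass at most $\epsilon^2K^2$.

Put $\phi_B=\mathbb E[e^{\mathrm i\langle a_B,D_B\rangle}\mid\Pi]$, and let $\Phi_j$ be the product of the $\phi_B$ over the blocks of row $j$. If all entries are at most $\eta=\epsilon/\ell_1$, every block has level $0$. This gives the last assertion.

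**Step 3: change of measure.** Fix $\zeta\in\{\pm1,\pm\mathrm i\}$ and let $E=G\cap\{\operatorname{Re}(\zeta\Delta)>5bK^2\epsilon\}$. It suffices to prove $H\equiv-\log P(E)\ge\kappa n$, and we may assume $P(E)>0$.

Let $Q=P(\cdot\mid E)$, $R_t=\mathbb E[dQ/dP\mid\mathcal F_t]$ and $\gamma_t=\mathbb E|R_t-R_{t-1}|$. The numbers $H_t=\mathbb E[R_t\log R_t]$ increase within $[0,H]$, and Pinsker's inequality gives $\gamma_t^2\le2(H_t-H_{t-1})$. So the average of $\gamma_t$ over any $n$ consecutive times is at most $\gamma\equiv\sqrt{2H/n}$.

If $u\le v$, $Z$ is $\mathcal F_u$-measurable with $|Z|\le1$, and $g$ is bounded and $\mathcal F_v$-measurable, then
$$\big|\mathbb E_Q\big[Z(g-\mathbb E[g\mid\mathcal F_u])\big]\big|=\big|\mathbb E[(R_v-R_u)Zg]\big|\le\|g\|_\infty\sum_{u<t\le v}\gamma_t.\tag{7}$$

Let $\beta_t=\mathbb E_Q[D_t\mid\mathcal F_{t-1}]$, chosen with $|\beta_t|\le1$. Then $\tilde D_t=D_t-\beta_t$ are $Q$-martingale differences, with $|\tilde D_t|\le2$ and $\mathbb E_Q|\tilde D_t|^2\le1$. Applying (7) to $g=\langle\beta_t/|\beta_t|,D_t\rangle$ gives $\mathbb E_Q|\beta_t|^2\le\mathbb E_Q|\beta_t|\le\gamma_t$.

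Since $\|A\|\le K$, replacing $D$ by $\tilde D$ in the exponents changes $\mathbb E_Q\Delta$ by at most $K\sqrt\gamma$. By orthogonality of martingale differences, deleting the gaps then costs at most $\epsilon K$.

**Step 4: telescoping.** In row $j$, order the blocks from left to right and put $U_B=\langle a_B,\tilde D_B\rangle$. Then
$$c_j\Big(\prod_Be^{\mathrm iU_B}-\prod_B\phi_B\Big)=\sum_BZ_B\,(e^{\mathrm iU_B}-\phi_B),\qquad Z_B=c_j\prod_{B'<B}e^{\mathrm iU_{B'}}\prod_{B'>B}\phi_{B'}.$$
Blocks of zero mass contribute nothing. Let $B=(t-\ell_s,t]$ have positive mass, and let $h=h_{a_B}$. The variable $Z_B$ is $\mathcal F_{t-\ell_s}$-measurable, so $\mathbb E_Q[Z_BU_B]=0$. Also $\mathbb E[D_B\mid\Pi]=0$. The $Q$-expectation of the term indexed by $B$ is therefore
$$w(B)\,\mathbb E_Q\big[Z_B\big(h(\tilde D_B)-\mathbb E[h(D_B)\mid\Pi]\big)\big].$$
We make three replacements inside this expectation.

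- Replacing $h(\tilde D_B)$ by $h(D_B)$ costs at most $2\ell_s\sum_{u\in B}\gamma_u$, by the gradient bound.
- We make $Z_B$ measurable with respect to $\mathcal F_{t-\ell_{s+1}}$. For $s\ge1$ it already is, because of the gap. For $s=0$, delete the times in $(t-\ell_1,t)$ from its exponent. This changes $Z_B$ by at most $2\sum_{t-\ell_1<u<t}|a_u|\le2\epsilon$, and the other factor is bounded by $1$.
- By (7), replacing $h(D_B)$ by $\mathbb E[h(D_B)\mid\mathcal F_{t-\ell_{s+1}}]$ costs at most $\frac{\ell_s}2\sum_{t-\ell_{s+1}<u\le t}\gamma_u$.

The term indexed by $B$ thus has $Q$-expectation of modulus at most
$$w(B)\Big(2\epsilon+\mathbb E_Q[\rho_{\ell_s,\ell_{s+1}}\circ T^t]+3\ell_s\sum_{t-\ell_{s+1}<u\le t}\gamma_u\Big).\tag{8}$$

**Step 5: summing over rows.** For each $u$ we have $\sum_j|a_{ju}|^2\le bK^2$. Hence, for fixed $(s,t)$, the blocks of level $s$ ending at $t$ have total mass at most $bK^2\ell_s$ over all rows. Sum (8) over rows and blocks and divide by $n$. The three terms contribute at most
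$$2\epsilon K^2,\qquad bK^2\,\mathbb E_Q\Big[\frac1n\sum_{t=1}^n\rho\circ T^t\Big]\le bK^2\epsilon,\qquad C\gamma,$$
where $C=3bK^2\sum_{s\le s^*}\ell_s^2\ell_{s+1}$ and we used $Q(G)=1$. Together with Step 3,
$$5bK^2\epsilon\le|\mathbb E_Q\Delta|\le4bK^2\epsilon+K\sqrt\gamma+C\gamma.$$
So $\gamma$ exceeds a positive constant independent of $n$, $A$ and $(c_j)$. This means $H\ge\kappa n$. ∎

The next lemma controls the largest coefficients. It is proved in Appendix B.

**Lemma 6.** *Let $d^n=(d_1,\dots,d_n)$ for a uniformly bounded sequence of real martingale differences, and let the library be $q$-stable with $q\ge2$. For every $\delta>0$ there is $\beta>0$ such that, almost surely,*
$$\limsup_n\ \max_{W\in\mathcal W_n}\ \max_{|J|\le\beta n}\ \frac1n\sum_{j\in J}|(Wd^n)_j|^q\le\delta.$$

We also use the elementary inequality
$$\big||u+v|^p-|u|^p\big|\le\epsilon|u|^p+C_\epsilon|v|^p,\qquad\epsilon>0.\tag{9}$$
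Its right side also bounds the increments of $\varphi_\theta$ and of $\varphi_\theta-\varphi_{\theta_0}$, since these are $1$-Lipschitz functions of $|z|^p$.

### 7.2 Main Argument — Part i)

By (1) and (2), we must show that $\hat\nu_{WX^n}(\varphi_\theta)$ is self-averaging in $(W,\theta)$, with $\theta$ rational.

Call $g$ *elementary* if
$$g=y+\sum_{|l|\le l_0}d_l\circ T^l,$$
where $y$ is bounded and $\Pi$-measurable, and each $d_l$ is bounded and $\mathcal F_0$-measurable with $\mathbb E[d_l\mid\mathcal F_{-1}]=0$. For bounded $\psi$, the functions
$$\mathbb E[\psi\mid\Pi]+\mathbb E[\psi\mid\mathcal F_{l_0}]-\mathbb E[\psi\mid\mathcal F_{-l_0-1}]$$
are elementary and converge boundedly to $\psi$. So elementary functions are dense in $L^q$. We first treat an elementary $g$, scaled so that $D_0=(d_l)_l$ lies in the unit ball.

**Step 1: characters.** For $\zeta\in\mathbb C$, let $\chi_\zeta(z)=e^{\mathrm i\operatorname{Re}(\bar\zeta z)}$. Define the linear map $\Sigma$ by $(\Sigma D)_t=\sum_{l:\,1\le t+l\le n}(D_{t+l})_l$. Its norm is at most $\sqrt{2l_0+1}$, and $\|g^n-y^n-\Sigma D\|_2=O(1)$. Hence
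$$\hat\nu_{Wg^n}(\chi_\zeta)=\frac1n\sum_jc_je^{\mathrm i(AD)_j}+O(n^{-1/2}),\tag{10}$$
where $A=\operatorname{Re}(\bar\zeta W)\Sigma$ and $c_j=\chi_\zeta((Wy^n)_j)$. Since $\sum_n|\mathcal W_n|e^{-\kappa n}<\infty$, Lemma 5, the Borel–Cantelli lemma and Lemma 4 show that this array is self-averaging in $W$.

**Step 2: bounded $\theta$.** The function $\varphi_\theta$ is constant outside a disc. Its restriction to a large square $[-R,R]^2$ therefore extends to a continuous periodic function, which is a uniform limit of combinations of characters. Only a fraction $O(R^{-2})$ of the entries of $Wg^n$ lie outside the square. So $\hat\nu_{Wg^n}(\varphi_\theta)$ is self-averaging. This holds uniformly for $\theta$ in a bounded interval, because $|\varphi_\theta-\varphi_{\theta'}|\le|\theta-\theta'|$.

**Step 3: all $\theta$.** The library is $\bar q$-stable for $\bar q=\max(q,2)\ge p$. Let $u=Wy^n$ and $v=W(g-y)^n$, so that $\|u\|_p^p$ and $\|u+v\|_p^p$ are $O(n)$. The set
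$$J=\{j:\max(|u_j|,|u_j+v_j|)^p>\theta_0\}$$
has $O(n/\theta_0)$ elements. For $\psi_\theta=\varphi_\theta-\varphi_{\theta\wedge\theta_0}$, inequality (9) and Hölder's inequality give
$$|\hat\nu_{u+v}(\psi_\theta)-\hat\nu_u(\psi_\theta)|\le\frac\epsilon n\|u\|_p^p+C_\epsilon\Big(\frac1n\sum_{j\in J}|v_j|^{\bar q}\Big)^{p/\bar q}.$$
The vector $(g-y)^n$ is a sum of $2l_0+1$ bounded martingale difference sequences. By Lemma 6, for $\theta_0$ large the right side is eventually $O(\epsilon)$, uniformly in $W$ and $\theta$. Now apply Lemma 4, using Step 2, with
$$\xi'=\mathbb E[\hat\nu_{u+v}(\varphi_{\theta\wedge\theta_0})\mid\Pi]+\hat\nu_u(\psi_\theta).$$
This proves self-averaging in $(W,\theta)$ for elementary $g$.

**Step 4: approximation.** Fix $M$ and put $X'=X_0\mathbf 1\{m_q\le M\}\in L^q$. The event $\{m_q\le M\}$ is invariant and belongs to $\Pi$, so it suffices to treat $X'$. For $\psi\in L^q$,
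$$\max_W\tfrac1n\|W\psi^n\|_p^p\le\Big(\tfrac Kn\textstyle\sum_{t\le n}|\psi|^q\circ T^t\Big)^{p/q}.\tag{11}$$
Apply the ergodic theorem to $|\psi|^q$ and, after Jensen's inequality, to $\mathbb E[|\psi|^q\mid\Pi]$. Both the left side of (11) and its conditional expectation given $\Pi$ then have upper limit at most $(K\,\mathbb E[|\psi|^q\mid\mathcal I])^{p/q}$. By (9) and Step 3, for every elementary $g$,
$$\limsup_n\sup_{W,\theta}\big|\hat\nu_{WX'^n}(\varphi_\theta)-\mathbb E[\hat\nu_{WX'^n}(\varphi_\theta)\mid\Pi]\big|\le2\epsilon(KM)^{p/q}+2C_\epsilon\big(K\,\mathbb E[|X'-g|^q\mid\mathcal I]\big)^{p/q}.$$
Let $g\to X'$ in $L^q$ and then $\epsilon\to0$. This proves (3) under $\bar\mu$.

**Step 5: from $\bar\mu$ to $\mu$.** On $\{m_q<\infty\}$, setting finitely many samples to zero changes $\hat\nu_{WX^n}(\varphi_\theta)$ by $o(1)$, uniformly in $W$ and $\theta$, by (9) and (11). The measures $\nu_W$ are tail-measurable. So the event that $m_q<\infty$ and (3) fails is a tail event, and Lemma 1 applies. Dividing by the case $k=0$ gives (4). ∎

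### 7.3 Main Argument — Part ii)

Write $X^n=x'+x''$, where $x'$ keeps the samples of modulus at most $M$. On $\{m_q<\infty\}$, the ergodic theorem provides, almost surely, an $M$ with $\limsup_n\frac Kn\sum_t|x''_t|^q<r/2$. This includes $q=0$.

For large $n$, fewer than $rn/2$ entries of $Wx''$ then exceed $1$ in modulus. Since $\|Wx'\|_2^2=O(n)$, fewer than $rn/2$ entries of $Wx'$ exceed some constant $C$. Hence $\sigma_p(\lceil rn\rceil,WX^n)^p\le(1+C)^pn$ for all $W$. On the other hand, $\frac1n\|WX^n\|_p^p\ge\frac{c^p}n\|X^n\|_p^p\to\infty$. ∎

## 8. Proof of Theorem 2

The probabilities on $\mathbb C$ with second moment at most $2m_2$ form a weakly compact set, whose topology is determined by countably many characters. On this set $\Lambda_p(\nu,r)$ is jointly continuous for $r>0$, because only $\theta=O(1/r)$ matters in (1). For $p<2$, $\Lambda_p(\nu,0)$ is also continuous. For $p=2$, the norms are determined by unitarity. It therefore suffices to prove the corresponding statements for each $\chi_\zeta$. These are tail events, so we may work under $P$.

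Let $g$ be elementary and put $V_t=\mathbb E[D_tD_t^{\top}\mid\Pi]$. In both parts, the entries of $A$ in (10) tend to zero. We have
$$\mathbb E[e^{\mathrm i\langle a,D_t\rangle}\mid\Pi]=e^{-a^\top V_ta/2}+O(|a|^3).$$
The last assertion of Lemma 5, with $\epsilon$ arbitrary, therefore gives almost surely
$$\max_W\Big|\hat\nu_{Wg^n}(\chi_\zeta)-\frac1n\sum_jc_j\exp\Big(-\frac12\sum_ta_{jt}^\top V_ta_{jt}\Big)\Big|\to0.\tag{12}$$
Moreover, by unitarity and the ergodic theorem, every $\psi\in L^2$ satisfies
$$\limsup_n\max_W|\hat\nu_{W\psi^n}(\chi_\zeta)-\hat\nu_{Wg^n}(\chi_\zeta)|\le|\zeta|\,\|\psi-g\|_{L^2}.\tag{13}$$

**Part i).** Here $y$ and $V_t=V$ are constant. Replacing the $D_t$ by i.i.d. $\mathcal N(0,V)$ vectors produces the Gaussian process with the mean and covariance of $(g\circ T^t)$. Up to $o(1)$, the subtracted term in (12) is $\nu_W^G(\chi_\zeta)$ for that process. A jointly Gaussian version of $(X_t,g\circ T^t)$ shows that this quantity changes by at most $|\zeta|\,\|X_0-g\|_{L^2}$ when $g$ is replaced by $X_0$. Use (13) and let $g\to X_0$.

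**Part ii).** First let $g$ be elementary with $y=0$. With $\mathbf e(\omega)=(e(l\omega))_{|l|\le l_0}$, its spectral density is $S_g(\omega)=\mathbf e(\omega)^*(\mathbb EV_0)\mathbf e(\omega)$. Put $\mathbf e_j=\mathbf e(j/n)$ and $\hat V_j=\frac1n\sum_te(-jt/n)V_t$. Except for $O(1)$ values of $t$, we have $a_{jt}=n^{-1/2}\operatorname{Re}(\bar\zeta e(-jt/n)\mathbf e_j)$. Thus
$$\sum_ta_{jt}^\top V_ta_{jt}=\tfrac12|\zeta|^2\,\mathbf e_j^*\hat V_0\mathbf e_j+\tfrac12\operatorname{Re}\big(\bar\zeta^2\,\mathbf e_j^\top\hat V_{2j}\mathbf e_j\big)+O(1/n).$$
The ergodic theorem gives $\hat V_0\to\mathbb EV_0$, and Parseval's identity gives $\sum_{j\le n}\|\hat V_{2j}\|^2=O(1)$. So (12) yields
$$\hat\nu_{F_ng^n}(\chi_\zeta)\to\int_0^1e^{-|\zeta|^2S_g(\omega)/4}\,d\omega=\nu_{S_g}(\chi_\zeta).$$

Now let $Y=\mathbb E[X_0\mid\Pi]$. The function $X_0-Y$ is an $L^2$-limit of such $g$, and their spectral measures converge in total variation. Hence $X_0-Y$ has an absolutely continuous spectral measure. It is orthogonal to all shifts of $Y$, whose spectral measure $\varsigma$ is singular. Therefore $S_g\to S$ in $L^1$, and (13) gives $\hat\nu_{F_n(X_0-Y)^n}\to\nu_S$.

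It remains to show that $\frac1n\|F_nY^n\|_1\to0$. The Fourier coefficients of the measure $\frac1n\sum_j|(F_nY^n)_j|^2\delta_{j/n}$ are the circular sample correlations of $Y^n$. By the ergodic theorem, this measure converges weakly to $\varsigma$. Choose a finite union $O$ of open arcs with length below $\epsilon$ and $\varsigma(O^c)<\epsilon$. The Cauchy–Schwarz inequality on $O$ and on $O^c$ gives
$$\limsup_n\tfrac1n\|F_nY^n\|_1\le\sqrt{\epsilon m_2}+\sqrt\epsilon.$$
Finally, (5) follows from $\mathbb E\min(s|Z|^2,\theta)=s(1-e^{-\theta/s})$. ∎

## 9. Proof of Theorem 3

On $\{\frac1n\|X^n\|_2^2\to m_2\}$ the assertions are tail events, so we work under $P$.

**Lower bound.** Block-diagonal matrices give $\Gamma_{n+n'}\le\Gamma_n+\Gamma_{n'}\circ T^n$, and $0\le\Gamma_n(\theta)\le n\theta$. Kingman's subadditive ergodic theorem [21] gives $\Gamma_n(\theta)/n\to\Gamma(\theta)$ almost surely. For every orthogonal $W$,
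$$\Lambda_2(\nu_W,k/n)\ge\Gamma_n(\theta)/n-\theta k/n.$$
Apply (3) and take the supremum over rational $\theta$. This suffices because $\Gamma$ is $1$-Lipschitz.

**Attainment.** We use Lagrangian time sharing, as in source coding. A *scheme* consists of a length $L$, a threshold $\theta$, and a finite-valued $\Pi$-measurable matrix $U\in O(L)$. With $Z=UX^L$, its rate and distortion are
$$r'=\tfrac1L\,\mathbb E\,\#\{j:Z_j^2>\theta\},\qquad d'=\tfrac1L\,\mathbb E\textstyle\sum_jZ_j^2\mathbf 1\{Z_j^2\le\theta\}.$$
The conditional expectation defining $\Gamma_L$ is bounded and continuous in the matrix. Minimizing it over increasing finite sets with dense union in $O(L)$ shows that
$$\Gamma(\theta)=\inf\{d'+\theta r':\text{ schemes with threshold }\theta\}.\tag{14}$$

To run a scheme on a segment $(\alpha n,\beta n]$, cut the segment into $L$ equal parts, numbered $a=0,\dots,L-1$. In part $a$, apply $U\circ T^t$ to every block $(t,t+L]$ that it contains with $t\equiv a\pmod L$. Keep the coefficients whose squares exceed $\theta$, together with the $O(1)$ uncovered samples.

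For integrable $\psi$, the averages of $\psi\circ T^t$ along the $L$ residue classes converge almost surely, and their limits sum to $L\,\mathbb E\psi$. So we keep $(\beta-\alpha)nr'+o(n)$ coefficients, with squared error $(\beta-\alpha)nd'+o(n)$.

Using several segments, we achieve any point of the convex hull $\mathcal C$ of the pairs $(r',d')$. By Lemma 3 ii), the matrices used eventually belong to a library. By Lemma 3 i), one library achieves a countable dense subset of $\mathcal C$. For that library,
$$\limsup_n\min_W\tfrac1n\sigma_2(k_n,WX^n)^2\le d(r)\equiv\inf\{d':(r',d')\in\mathcal C,\ r'<r\}.$$
The function $d$ is finite, convex and nonincreasing on $(0,\infty)$. It has a supporting line at $r$, of slope $-\theta\le0$. Every scheme satisfies $d'\ge d(r'')$ for all $r''>r'$, and hence $d'+\theta r'\ge d(r)+\theta r$. By (14), $d(r)\le\Gamma(\theta)-\theta r\le m_2f^*(r)^2$. ∎

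## 10. Proof of Theorem 4

### 10.1 Necessity

Suppose that $p\le2$, $m_2<\infty$, and $\mathbf X$ is $\ell_p$-compressible in an orthogonal library. By (6) and $\|z\|_p^p\le n^{1-p/2}\|z\|_2^p$, we have $\tilde\sigma_2^2\le(n/k)^{1-p/2}\tilde\sigma_p^p$. Theorem 3 therefore gives $f^*\equiv0$. Applied to $\bar\mu$, it provides a library in which $\bar\mu$ is $\ell_2$-compressible.

Fix $\epsilon>0$ and let $k=\lceil rn\rceil$. The vectors of norm at most $\sqrt{2m_2n}$ that are $k$-sparse in some basis of this library have an $\epsilon\sqrt n$-net of size at most
$$|\mathcal W_n|\binom nk\big(1+2\sqrt{2m_2}/\epsilon\big)^k.$$
For small $r$ and large $n$, this is at most $e^{\epsilon n}$. The nearest net point $\hat X^n$ satisfies $\|X^n-\hat X^n\|_2\le2\epsilon\sqrt n$ with $\bar\mu$-probability tending to one.

Let $\pi$ be a quantizer with finitely many interval cells whose endpoints are not atoms of $X_1$. The expected fraction of times with $\pi(X_t)\ne\pi(\hat X_t)$ is at most
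$$4\epsilon+\bar\mu(X_1\text{ is within }\sqrt\epsilon\text{ of an endpoint})+o(1).$$
Since $\hat X^n$ has entropy at most $\epsilon n$, Fano's inequality and $\epsilon\to0$ show that $(\pi(X_t))$ has zero entropy rate. A refining sequence of such quantizers generates the process, so $\mathbf X$ has zero entropy.

### 10.2 Sufficiency

Let $z_N$ have its first $N$ entries equal to $N^{-1/2}$ and the others zero. If $\|w-\lambda z_N\|_2\le\lambda/4$, then at least $3N/4$ entries of $w$ have modulus at least $\lambda/(2\sqrt N)$. Hence
$$\|w\|_p^p\ge c_pN^{1-p/2}\lambda^p.\tag{15}$$

**Case 1: $p>2$ or $m_2=\infty$.** If $m_p=\infty$, the canonical basis suffices. Otherwise $\|X^n\|_p^p=O(n)$.

Take $N'\le N=o(n)$ and a $\frac14$-net of the unit sphere of $\mathbb R^N$ with at most $9^N$ points. For each point, choose an orthogonal matrix that acts only on the first $N$ coordinates and maps that point to $z_{N'}$. These matrices form a library. For the point nearest to $X^N/\|X^N\|_2$, (15) gives, for large $n$,
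$$\|WX^n\|_p^p\ge c_pN'^{\,1-p/2}\|X^N\|_2^p,\qquad\sigma_p(\lceil rn\rceil,WX^n)^p\le\|X^n\|_p^p=O(n).$$
It remains to make the first bound grow faster than $n$.

- If $p>2$, take $N'=1$ and $N\sim n/\log n$, and use $m_2>0$.
- If $m_2=\infty$, there are constants $1\le b_N\uparrow\infty$ such that, almost surely, $\|X^N\|_2^2\ge b_NN$ for large $N$ (Appendix A). Take $N'=N=\big\lceil n/\min\big(\sqrt n,\,b_{\lfloor\sqrt n\rfloor}^{p/4}\big)\big\rceil$. The first bound is then at least $c_p\,n\,b_{\lfloor\sqrt n\rfloor}^{p/4}$.

**Case 2: zero entropy, $p\le2$ and $m_2<\infty$.** Fix $r\in(0,1]$ and $0<\delta\le1/4$. Choose a finite-valued quantization $Y_t$ of $X_t$ with $\mathbb E(X_1-Y_1)^2<\delta^2\,\mathbb EY_1^2$. By Lemma 3 ii), there are sets $\mathcal Y_n$ of $e^{o(n)}$ nonzero vectors such that, $\bar\mu$-almost surely,
$$\|X^n\|_2\to\infty\quad\text{and}\quad\limsup_n\min_{y\in\mathcal Y_n}\frac{\|X^n-y\|_2}{\|y\|_2}<\delta.$$
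This is a tail event, so it also holds $\mu$-almost surely.

Let $N=\lceil rn\rceil$, and for each $y$ choose an orthogonal $W_y$ with $W_yy=\|y\|_2z_N$. For the minimizing $y$ and large $n$,
$$\sigma_p(N,W_yX^n)^p\le n^{1-p/2}(\delta\|y\|_2)^p.$$
By (15), $\tilde\sigma_p(N,W_yX^n)^p\le\delta^p/(c_pr^{1-p/2})$. Merge these libraries over rational $r$ and $\delta$ by Lemma 3 i). ∎

## Appendix A. Proofs of Lemmas 1 and 3

*Lemma 1.* Write the $\bar\mu$-null tail event as $F=T^{-n}F_n$ for each $n$. Then $N=\bigcup_nF_n$ is $\bar\mu$-null. The event $\limsup_nT^{-n}N$ contains $F$ and is invariant and $\bar\mu$-null, so it is $\mu$-null. ∎

*Lemma 3.* For i), take the union of the first $l_n$ libraries, with $l_n\to\infty$ slowly enough.

For ii), note that if $\xi_n\to0$ almost surely, then there are constants $\epsilon_n\downarrow0$ such that $|\xi_n|\le\epsilon_n$ eventually, almost surely. Indeed, choose increasing $n_l$ such that $\sup_{n\ge n_l}|\xi_n|>1/l$ has probability at most $2^{-l}$, and use the Borel–Cantelli lemma. (Applied under $\mu$ to $N/\|X^N\|_2^2$, this also gives the constants $b_N$ of Section 10.2.)

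By the Shannon–McMillan–Breiman theorem and this remark, the observed word eventually has probability at least $e^{-\epsilon_nn}$. There are at most $e^{\epsilon_nn}$ such words. ∎

## Appendix B. Proof of Lemma 6

By separating real and imaginary parts and scaling, assume that $W$ is real, $\|W\|_{q\to q}\le1$ and $|d_t|\le1$. Let $q'\le2$ be the conjugate exponent. Fix $\lambda\in(0,1)$ and let $N=\lceil\lambda n\rceil$.

If $\|u\|_{q'}\le1$, then $z=W^\top u$ satisfies $\|z\|_{q'}\le1$. By Hölder's inequality, the $N$ largest entries of $z$ contribute at most $N^{1/q}$ to $\langle z,d^n\rangle$. The other entries are bounded by $N^{-1/q'}$, so their squares sum to at most $N^{2/q-1}$. Azuma's inequality gives
$$P\big(\langle u,Wd^n\rangle>2N^{1/q}\big)\le e^{-N/2}.$$

For each $J$ of size $\lfloor\beta n\rfloor$, take a $\frac12$-net of the unit ball of $\ell_{q'}(J)$ with at most $5^{\beta n}$ points. For small $\beta$, the union bound
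$$|\mathcal W_n|\binom n{\lfloor\beta n\rfloor}5^{\beta n}e^{-\lambda n/2}$$
is summable in $n$. Almost surely, for large $n$, we then have $\|(Wd^n)_J\|_q\le4N^{1/q}$ for all $W$ and $J$. Choose $\lambda$ with $4^q\lambda\le\delta$. ∎
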